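# Causal Strength along Chains: Representation Theorems without Formality or Multiplicativity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sprenger derived Eells' difference measure from the requirement that causal strength multiplies along chains. His other conditions make strength a continuous function of two interventional probabilities. We let it depend arbitrarily on base rates, confounding and counterfactual response types, and we weaken multiplication to a monotonicity condition. Assuming positive base rates and three boundary conditions, we prove three results. (1) For chains of $n$-valued variables, absolute strength is, outside a set of measure zero, an increasing function of a product of powers of determinants times a ratio of base-rate terms. There is one determinant for each partition of each of the numbers $2,\dots,n$. (2) For propositional variables, under Sprenger's sign condition, we list all measures explicitly, with no exceptional set. (3) Up to ordinal equivalence, the difference measure is the only one on this list that is determined by interventional probabilities. If chains with a confounded cause are admitted, this remains true when the base rate of the cause may also be used.

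## 1 Introduction

Causes usually act through intermediaries. A campaign prevents infections by getting people vaccinated, and a drug prevents strokes by lowering blood pressure. Since the stages are often studied separately, a measure of causal strength should relate the strength of a chain to the strengths of its links.

Many measures have been proposed (see Fitelson and Hitchcock, 2011), and Sprenger (2016, Theorem 3) used chains to choose among them. He required that $\eta(C,E)=\eta(C,X)\,\eta(X,E)$ on a path $C\to X\to E$ of propositional variables. He concluded that $\eta$ is ordinally equivalent to the measure of Eells (1991),

$$\eta_d(C,E)=\Pr(E\mid do(C))-\Pr(E\mid do(\neg C)).$$

Most rivals, however, are removed before chains come into play. His Formality condition admits only these two probabilities and the base rate of $C$ as arguments. His Competing Causes II then serves to eliminate the base rate, and continuity is a standing axiom. The published version (Sprenger, 2018), the closest earlier result we know of, starts directly from a continuous monotone function of the two interventional probabilities.

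These restrictions matter, because other quantities are known to multiply along chains. Pearson's correlation does so for binary Markov chains. So does the probability that changing $C$ would change $E$ (Dawid et al., 2019, Corollary 1). For variables with more values, the determinant of the transition matrix multiplies, with or without a base-rate normalization, a fact used in phylogenetics (Lake, 1994; Steel, 1994).

This paper determines what else there is. We drop Formality, Competing Causes II and continuity. In place of Multiplicativity, we ask that signs multiply and that stronger links make stronger chains. For propositional variables, under three boundary conditions and Sprenger's sign condition, every measure then turns out to be ordinally equivalent to

$$\operatorname{sgn}(\eta_d)\,|\eta_d|^{\alpha}\,\xi^{1-\alpha}\,\frac{h(\Pr(C))}{h(\Pr(E))},$$

where $\xi$ is the probability that changing $C$ would change $E$. We determine exactly which $\alpha$ and $h$ occur. This is derived from a theorem for variables with any fixed finite number of values, an extension that Sprenger lists as his first open problem.

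Section 2 introduces the framework and the axioms. Section 3 states the representation theorems and recovers Sprenger's result. Section 4 discusses their scope. The proofs are collected at the end.

## 2 The Framework and the Basic Axioms

Fix $n\ge2$. All variables take values in $\{0,\dots,n-1\}$. Let $T$ be the set of all maps from this set to itself, and write $fg$ for "first $f$, then $g$".

In a structural causal model, the background variables settle which value $E$ would take under each intervention on $C$. They thereby define a random map $F\in T$, the response function, with $E=F(C)$ (Balke and Pearl, 1994).

A **link** is a joint distribution of $(C,F)$ such that the base rate $p$ of $C$ and the base rate $q$ of $E$ are strictly positive distributions. Its **mechanism** is the distribution $\mu$ of $F$. Its **transition matrix** is

$$K(i,j)=\Pr(F(i)=j)=\Pr(E=j\mid do(C=i)).$$

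The link is **unconfounded** if $C$ and $F$ are independent.

For $n=2$ we read 1 as "true" and identify $p,q$ with $\Pr(C),\Pr(E)$. Let $\pi_+$ and $\pi_-$ be the probabilities that $F$ is the identity and the negation, respectively, and put

$$\Delta=\pi_+-\pi_-=\eta_d,\qquad \xi=\pi_++\pi_- .$$

A **chain** is a joint distribution of $(C,F,G)$ in which $F$ and $G$ are independent, and in which $C$, $X=F(C)$ and $E=G(X)$ have strictly positive base rates. Its first link $\ell_1$, second link $\ell_2$ and total link $\ell_{12}$ are the distributions of $(C,F)$, $(X,G)$ and $(C,FG)$.

A "single path" can be understood in two ways, and we treat both.

- The **narrow setting** contains the unconfounded links, and the chains in which $C,F,G$ are mutually independent.
- The **wide setting** contains all links and all chains. Here $C$ may share hidden causes with $X$ or with $E$.

In both settings transition matrices multiply along chains, and so does $\eta_d$. A **measure** is any real-valued function $\eta$ on the links of the chosen setting. It need not be continuous or even measurable.

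The first axiom carries the substance. Suppose that one campaign has a stronger effect on vaccination than another, and that its vaccine has at least as strong an effect on infection. If the campaigns act only through vaccination, the first should have the stronger effect on infection.

**Axiom I (Monotonicity along Single Paths).** In every chain, $\operatorname{sgn}\eta(\ell_{12})=\operatorname{sgn}\eta(\ell_1)\operatorname{sgn}\eta(\ell_2)$, where $\operatorname{sgn}0=0$. For two chains whose links have nonzero strength,

$$|\eta(\ell_1)|\le|\eta(\ell_1')|\ \text{ and }\ |\eta(\ell_2)|\le|\eta(\ell_2')|\quad\Longrightarrow\quad|\eta(\ell_{12})|\le|\eta(\ell_{12}')|,$$

and the conclusion is strict if either premise is.

The other three axioms are boundary conditions. For $0<t\le1$, let $c_t$ be the following unconfounded link: $C$ is uniformly distributed, and $F$ is the identity with probability $t$ and a uniformly chosen constant map otherwise. Thus $c_1$ is a perfect copy, and $c_t$ is a copy diluted by noise.

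**Axiom II (Maximality).** $|\eta(\ell)|\le|\eta(c_1)|$ for every link $\ell$.

**Axiom III (Fading).** $\eta(c_t)\to0$ as $t\to0$.

**Axiom IV (Non-Degeneracy).** For each $p$, the mechanisms that form an unconfounded link of nonzero strength with $p$ are dense among all mechanisms.

For $n=2$, Axiom IV holds whenever $\Delta\ne0$ implies $\eta\ne0$. We call a measure **coherent** if it satisfies Axioms I–IV.

We will also refer to three conditions from Sprenger (2016). They are assumed only where stated.

**Inference to the Only Explanation** ($n=2$). If $E$ has positive probability under $do(C)$ and probability zero under $do(\neg C)$, then $\eta\ge0$. In the reverse case, $\eta\le0$.

**Formality.** $\eta$ depends only on $p$ and $K$.

**Multiplicativity.** In every chain, $\eta(\ell_{12})=\eta(\ell_1)\,\eta(\ell_2)$.

Multiplicativity implies Axiom I. None of the four axioms is redundant. For $n=2$ in the narrow setting, each of the following measures violates only the axiom named.

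- Axiom I: Lewis' measure $\Delta/(K(1,1)+K(0,1))$, by Theorem 3 below.
- Axiom II: $\Delta\,p/q$.
- Axiom III: $\operatorname{sgn}\Delta$.
- Axiom IV: the measure equal to $\Delta$ when $\pi_+\pi_-=0$ and to $0$ otherwise.

## 3 The Representation Theorems

We first describe the ingredients. Let $\Lambda$ be the set of partitions of the integers $2,\dots,n$, and write $\lambda\vdash k$ if $\lambda$ is a partition of $k$. The nontrivial irreducible real representations of the monoid $T$ are indexed by $\Lambda$ (Hewitt and Zuckerman, 1957; Steinberg, 2016). Denote them by $\rho_\lambda$ and their dimensions by $d_\lambda$. Put

$$\rho_\lambda(\mu)=\sum_{f\in T}\mu(f)\rho_\lambda(f),\qquad D_\lambda(\mu)=|\det\rho_\lambda(\mu)|^{1/d_\lambda}.$$

Three examples show what these numbers express.

- $\rho_{(n)}$ is $1$ on permutations and $0$ elsewhere. So $D_{(n)}$ is the probability that every change in $C$ would change $E$.
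- $\rho_{(1,1)}$ is the action on row vectors with sum zero. So $D_{(1,1)}=|\det K|^{1/(n-1)}$.
- The entries of $\rho_{(2)}(\mu)$ are the probabilities that $F$ maps a given unordered pair of values onto another.

A link is **nonsingular** if all $D_\lambda(\mu)$ are positive. The singular links are the zeros of a nonzero polynomial, so they form a nowhere dense set of measure zero.

A **weighting** is a family of real numbers $a=(a_\lambda)_{\lambda\in\Lambda}$ with

$$\sum_{\lambda\in\Lambda}a_\lambda=1,\qquad a_\lambda\ge0\ \text{ for }\lambda\ne(n),\qquad\sum_{\lambda\vdash n}a_\lambda\ge0. \tag{1}$$

Given a weighting and a positive function $h$ of base rates, define on nonsingular links

$$\tau_{a,h}=\frac{h(p)}{h(q)}\prod_{\lambda\in\Lambda}D_\lambda(\mu)^{a_\lambda}.$$

The pair $(a,h)$ is **admissible** if $\tau_{a,h}\le1$ on all nonsingular links of the setting. A **scale** is a strictly increasing function $\psi:(0,1]\to(0,\infty)$ that tends to $0$ at $0$.

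**Theorem 1.** *Let $n\ge2$. The following statements hold in either setting.*

*(a) For every coherent measure $\eta$, there are an admissible pair $(a,h)$ and a scale $\psi$ such that $|\eta|=\psi(\tau_{a,h})$ on all nonsingular links. The ranking of these links by $|\eta|$ determines $a$, and determines $h$ up to a constant factor.*

*(b) For every admissible pair and every scale, the measure equal to $\psi(\tau_{a,h})$ on nonsingular links and to $0$ elsewhere is coherent. Every weighting is admissible together with a constant $h$.*

*(c) If a coherent measure satisfies Formality, then $a_{(1,1)}=1$ and all other weights vanish. In the wide setting, $h$ is then also constant.*

For $n=2,3,4$ there are $2$, $5$ and $10$ weights. The theorem shows that on nonsingular links, confounding can affect absolute strength only through the base rate of the effect. If $\eta$ happens to be continuous, part (a) determines $|\eta|$ on the singular links as well.

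For propositional variables we can also settle the signs, the singular links and the admissible functions $h$.

**Theorem 2.** *Let $n=2$. A measure is coherent and satisfies Inference to the Only Explanation if and only if it vanishes when $\Delta=0$ and is otherwise given by*

$$\eta=\operatorname{sgn}(\Delta)\;\psi\!\left(|\Delta|^{\alpha}\,\xi^{1-\alpha}\,\frac{h(p)}{h(q)}\right). \tag{2}$$

*Here $\psi$ is a scale, $\alpha\ge0$, and $h:(0,1)\to(0,\infty)$ satisfies $h(p)=h(1-p)$ together with the following condition.*

- *Narrow setting: $h(p)/p$ is nonincreasing on $(0,1)$, and $h(p)/(2p-1)^\alpha$ is nonincreasing on $(\frac12,1)$.*
- *Wide setting: $|\log h(p)-\log h(q)|\le\min(1,2\alpha)\,|p-q|$ for all $p,q$.*

The parameter $\alpha$ expresses an attitude toward effects that cancel. Suppose one drug helps 20% of patients and harms none, while another helps 60% and harms 40%. With $h$ constant, the second drug is the stronger cause if $\alpha<1$, and the first is stronger if $\alpha>1$. They tie exactly when $\alpha=1$. Table 1 lists some members of the family.

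| Measure | $\alpha$ | $h(p)$ | Admissible in |
|---|---|---|---|
| $\eta_d$ | $1$ | $1$ | both settings |
| $\Delta\,\xi$ | $1/2$ | $1$ | both settings |
| $\operatorname{sgn}(\Delta)\,\Delta^2/\xi$ | $2$ | $1$ | both settings |
| Pearson's correlation | $1$ | $\sqrt{p(1-p)}$ | narrow setting |
| $\Pr(C\mid E)-\Pr(C\mid\neg E)$ | $1$ | $p(1-p)$ | narrow setting |

*Table 1: Some coherent measures for propositional variables.*

We can now locate the difference measure within this family.

**Theorem 3.** *Let $n=2$, and let $\eta$ be a coherent measure that satisfies Inference to the Only Explanation and Formality. Suppose that the setting is wide, or that $\eta$ does not depend on $p$. Then $\eta$ is ordinally equivalent to $\eta_d$. If Multiplicativity also holds, then $\eta=\operatorname{sgn}(\Delta)|\Delta|^r$ for some $r>0$.*

Sprenger's theorem is a special case, if Competing Causes II is read as independence of $p$, which is all that his proof takes from it. As we verify at the end of the proofs, his conditions then imply Axioms I–IV, given his standing axioms that $\eta$ is continuous with range $[-1,1]$.

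Theorem 3 also settles when independence of $p$ must be assumed. In the wide setting it follows from the other conditions. In the narrow setting it does not, since Pearson's correlation satisfies all of them, including Multiplicativity.

## 4 Discussion

For propositional variables, the axioms of Theorem 2 leave exactly two choices about how to rank causes. One is the treatment of opposing individual effects, expressed by $\alpha$. The other is the treatment of base rates, expressed by $h$. The difference measure results from $\alpha=1$ and constant $h$. The case for it therefore does not rest on multiplication being the right rule for chains. A multiplicative scale can be constructed from the comparisons in Axiom I and the boundary conditions.

Several questions remain. First, for $n\ge3$, Theorem 1 describes only absolute strength, and it does not determine discontinuous measures on singular links. Second, for $n\ge3$ admissibility is given by an inequality, and a description as explicit as that in Theorem 2 would be useful. Third, all variables in our chains have the same number of values. We have not treated chains of mixed size, real-valued variables, or the combination of several paths.

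## Proofs of the Theorems

### Preliminaries

We regard mechanisms as elements of the monoid algebra $\mathbb RT$. The mechanism of the total link of a chain is then the product of the mechanisms of its two links. The constant maps span an ideal of $\mathbb RT$. Let $B$ be the quotient algebra. It has the nonconstant maps as a basis, and we write $\mathbf 1$ for its identity. We use three standard facts.

**Fact 1** (Steinberg, 2016, Sections 1 and 2). The irreducible real representations of $T$ are the trivial one and the $\rho_\lambda$. They are absolutely irreducible. For $\lambda\vdash k$, the representation $\rho_\lambda$ annihilates exactly the maps that take fewer than $k$ values.

By Wedderburn's theorem, the linear map $\rho=(\rho_\lambda):B\to\prod_\lambda M_{d_\lambda}(\mathbb R)$ is therefore surjective, hence open. An element $x\in B$ is invertible if and only if every $\rho_\lambda(x)$ is. Likewise, the mechanism of a nonsingular link is invertible in $\mathbb RT$.

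**Fact 2** (Ganyushkin and Mazorchuk, 2009). $T$ is generated by the permutations together with any one map that takes exactly $n-1$ values.

**Fact 3** (Bochnak et al., 1998). A semialgebraic set has finitely many connected components.

Let $P\subset B$ be the cone of elements with nonnegative coefficients, and let $|x|$ be the sum of the coefficients of $x\in P$. Let $z$ be the sum of all nonconstant maps. It is an interior point of $P$, and $\sigma z=z\sigma=z$ for every permutation $\sigma$.

Write $pf$ for the image of the distribution $p$ under $f$, and put $px=\sum_fx(f)\,pf$. An unconfounded link is determined by the triple $(p,x,q)$, where $x\in P$ is the nonconstant part of its mechanism. Indeed, the weights of the constant maps are the entries of $q-px$. Conversely, a triple with strictly positive $p,q$ defines a link exactly when $px\le q$ entrywise. Unconfounded links compose by

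$$(p,x,q)\,(q,y,r)=(p,xy,r).$$

For any $p,q$ and any $x\in P$, the triple $(p,tx,q)$ is a link for all sufficiently small $t>0$. With $u$ the uniform distribution, $c_t=(u,t\mathbf 1,u)$.

### Proof of Theorem 1 (Categorical Variables)

Let $\eta$ be coherent. Call a link *null* if its strength is zero.

**Step 1: Nonsingular unconfounded links are not null.** Suppose such a link, with base rate $p$ and mechanism $\mu$, is null. By Axiom I, the unconfounded link with base rate $p$ and mechanism $\mu\nu$ is null for every mechanism $\nu$ of full support. Since $\mu$ is invertible, $\nu\mapsto\mu\nu$ is an affine bijection of the hyperplane of total mass 1. So these null mechanisms form a nonempty relatively open set, contrary to Axiom IV.

**Step 2: A multiplicative scale.** We compare all links with the standard family $c_t$, following Hölder's method in measurement theory (see Krantz et al., 1971).

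Let $r<1$. By Axiom II, $|\eta(c_r)|\le|\eta(c_1)|$. If equality held, Axiom I would give $|\eta(c_{r^k})|=|\eta(c_1)|>0$ for all $k$, contrary to Axiom III. So the inequality is strict, and Axiom I gives $|\eta(c_{rt})|<|\eta(c_t)|$ for all $t$. Hence $\psi(t)=|\eta(c_t)|$ is a scale.

Put $\tau(\ell)=0$ for null links, and otherwise

$$\tau(\ell)=\sup\{t\in(0,1]:\psi(t)\le|\eta(\ell)|\}.$$

This set is nonempty by Axiom III, so $\tau(\ell)\in(0,1]$. Also $\tau(c_t)=t$.

Consider a chain of non-null links. If $0<t_i<\tau(\ell_i)$ for $i=1,2$, comparison with the chain $(c_{t_1},c_{t_2})$ gives $\psi(t_1t_2)\le|\eta(\ell_{12})|$. Thus $\tau(\ell_{12})\ge t_1t_2$.

Now choose $t_i\in(\tau(\ell_i),1]$ instead, or $t_i=1$ if $\tau(\ell_i)=1$. Then $|\eta(\ell_i)|\le\psi(t_i)$, by the definition of $\tau$ or by Axiom II. Thus $\tau(\ell_{12})\le t_1t_2$. Passing to limits,

$$\tau(\ell_{12})=\tau(\ell_1)\,\tau(\ell_2). \tag{3}$$

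By Axiom I, this also holds when a link is null.

**Step 3: Separating the base rates.** For small $s$, the link $(p,s\mathbf 1,u)$ is not null, and

$$(p,t\mathbf 1,p)\,(p,s\mathbf 1,u)=(p,s\mathbf 1,u)\,c_t.$$

So $\tau(p,t\mathbf 1,p)=t$ for every $p$. By (3), the number

$$\hat\tau(p,x,q)=\tau(p,tx,q)/t$$

is therefore the same for all $t>0$ for which the link exists. The function $\hat\tau$ is defined for all $x\in P$ and is multiplicative.

Put $h(p)=\hat\tau(p,\mathbf 1,u)$ and $\chi(x)=\hat\tau(u,x,u)$. Since $\hat\tau(u,\mathbf 1,q)\,h(q)=1$, every unconfounded link satisfies

$$\tau(p,x,q)=\chi(x)\,\frac{h(p)}{h(q)}. \tag{4}$$

The function $\chi$ is multiplicative on $P$, and $\chi(t\mathbf 1)=t$. It is positive on invertible elements by Step 1. For $x\ne0$, the triple $(u,x/(n|x|),u)$ is a link. As $\tau\le1$, this gives

$$\chi(x)\le n|x|. \tag{5}$$

**Step 4: $|\eta|=\psi(\tau)$ on all non-null links.** Call $r\in(0,1]$ *split* if $|\eta|$ is not constant on the links with $\tau=r$. Since $\tau$ is a nondecreasing function of $|\eta|$, different split values yield disjoint nonempty open intervals of real numbers. So only countably many values are split.

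Suppose $\tau(\ell)=\tau(\ell')=r$ and $|\eta(\ell)|<|\eta(\ell')|$. Choose $t\in(0,1]$ such that neither $t$ nor $rt$ is split. Let $q,q'$ be the base rates of the two effects. Extend $\ell$ and $\ell'$ to chains by appending, independently, $(q,t\mathbf 1,q)$ and $(q',t\mathbf 1,q')$.

The appended links have equal absolute strength, because $t$ is not split. By the strict part of Axiom I, the total links have different absolute strengths. But both have $\tau=rt$, a contradiction. So no value is split, and $|\eta(\ell)|=|\eta(c_{\tau(\ell)})|=\psi(\tau(\ell))$.

**Step 5: The form of $\chi$.** Let $S$ be the semigroup of invertible elements of $P$. Let $S^\circ$ be its interior, which consists of the invertible elements with all coefficients positive. For $x\in S$, the set $xS^\circ$ is open and contained in $S$, so $SS^\circ\subseteq S^\circ$. Put $\varphi=\log\chi$ on $S$.

Fix $w\in S^\circ$. Choose a bounded neighbourhood $U=U^{-1}$ of $\mathbf 1$ in the unit group of $B$ with $wU\cup Uw\subseteq S^\circ$. For $g\in U$, put $\Phi(g)=\varphi(gw)-\varphi(w)$. Evaluating $\varphi(ygw)$ in two ways gives

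$$\varphi(yg)=\varphi(y)+\Phi(g)\qquad\text{whenever }g\in U\text{ and }y,\,yg\in S. \tag{6}$$

Applying (6) with $y=w$ and $y=wg$ shows that $\Phi(gg')=\Phi(g)+\Phi(g')$ whenever $g,g',gg'\in U$.

By (5), $\Phi$ is bounded above. Since $\Phi(g^{-1})=-\Phi(g)$, we have $|\Phi|\le M$ for some $M$. For each $k$, all $g$ close enough to $\mathbf 1$ satisfy $g,\dots,g^k\in U$, and hence $|\Phi(g)|\le M/k$. Thus $\Phi$ is a continuous local homomorphism of Lie groups. Such a homomorphism is analytic, and its differential preserves brackets. So there is a linear functional $L$ on $B$ with

$$\Phi(\exp x)=L(x)\ \text{ for small }x,\qquad L(xy)=L(yx)\ \text{ for all }x,y.$$

We next show that $L$ is a combination of characters. The argument is a standard conjugacy argument (cf. Kudryavtseva and Mazorchuk, 2009). Regard $L$ as a functional on $\mathbb RT$ that vanishes on constant maps.

Let $f\in T$ have image $A$, and let $e$ be a retraction onto $A$. Then $L(f)=L(fe)=L(ef)$. Either $ef$ has a smaller image than $f$, or $ef=e\sigma$ for a permutation $\sigma$ of $A$. By induction, $L$ is determined by its values on maps of the form $e\sigma$.

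Suppose that $e\sigma$ and $e'\sigma'$ are two such maps, and that $\sigma$ and $\sigma'$ have the same cycle type. Choose a bijection $\beta:A\to A'$ with $\sigma\beta=\beta\sigma'$. The maps $x=e\sigma\beta$ and $y=e'\beta^{-1}$ satisfy $xy=e\sigma$ and $yx=e'\sigma'$. Hence $L(e\sigma)$ depends only on the cycle type, and it is zero if $|A|=1$.

The space of such functionals thus has dimension at most $|\Lambda|$. It contains the characters $\operatorname{tr}\rho_\lambda$, which are linearly independent because $\rho$ is surjective. So $L=\sum_\lambda(a_\lambda/d_\lambda)\operatorname{tr}\rho_\lambda$ for some real numbers $a_\lambda$. It follows that $\Phi=\sum_\lambda a_\lambda\log D_\lambda$ near $\mathbf 1$.

The difference $\theta=\varphi-\sum_\lambda a_\lambda\log D_\lambda$ is additive on $S$, and by (6) it is locally constant on $S^\circ$. By Fact 3, it takes only finitely many values there. Since $\theta(y^k)=k\theta(y)$, it vanishes on $S^\circ$. For $x\in S$ we then get $\theta(x)=\theta(xw)-\theta(w)=0$. Therefore

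$$\chi(x)=\prod_\lambda D_\lambda(x)^{a_\lambda}\qquad(x\in S). \tag{7}$$

**Step 6: The exponents form a weighting.** From $\chi(t\mathbf 1)=t$ we get $\sum_\lambda a_\lambda=1$.

Suppose $\rho_\lambda(z)$ is invertible. Since $\sigma z=z$, every permutation then acts as the identity. By Fact 2, applied to an idempotent map, $\rho_\lambda(T)$ consists of the identity and one idempotent matrix. Absolute irreducibility forces $d_\lambda=1$. The idempotent is $0$, because constant maps are annihilated. Hence $\lambda=(n)$.

So $\rho_\lambda(z)$ is singular for every $\lambda\ne(n)$. Fix such a $\lambda$. Since $\rho$ is open and $z$ is interior to $P$, there is a bounded sequence $x_k\in S$ such that $\rho_\lambda(x_k)\to\rho_\lambda(z)$, while all other components of $\rho(x_k)$ are fixed invertible matrices. Then $D_\lambda(x_k)\to0$, and (5) and (7) force $a_\lambda\ge0$.

Let $J\subset B$ be the ideal spanned by the non-permutations. For $\lambda\vdash k<n$, the image $\rho_\lambda(J)$ is a nonzero ideal of a full matrix algebra, so it is the whole algebra. Hence $\det\rho_\lambda$ is a nonzero polynomial on $J$. We can therefore choose $y\in J\cap P$ at which all these determinants are nonzero. (For $n=2$, take $y=0$.)

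For $\lambda\vdash n$ we have $D_\lambda(y+\varepsilon\mathbf 1)=\varepsilon$. As $\varepsilon\to0$, all other factors in (7) have positive finite limits. Now (5) forces $\sum_{\lambda\vdash n}a_\lambda\ge0$. This proves (1).

By (4) and (7), $\tau=\tau_{a,h}$ on all nonsingular unconfounded links.

**Step 7: Confounded links.** This step concerns only the wide setting.

Let $\ell,\ell'$ be links with the same $p$ and $\mu$, and with effect base rates $q,q'$. Let $G$ be the identity with probability $t\in(0,1)$ and the constant $0$ otherwise. Let $(C,F)$ have distribution $\ell$ in the first case and $\ell'$ in the second. In both cases $F$ has distribution $\mu$. So $F$ and $G$ are independent, and we have a chain.

Its first link is $t\ell+(1-t)\ell'$. Its second link depends only on $t,q,q'$, and we denote it by $b_t(q,q')$. This link is nonsingular, and it is unconfounded if $q=q'$. The total link does not depend on $\ell'$. Comparing with the case $\ell'=\ell$, we see that any function $\Theta$ that multiplies along these chains satisfies

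$$\Theta\big(t\ell+(1-t)\ell'\big)\,\Theta\big(b_t(q,q')\big)=\Theta(\ell)\,\Theta\big(b_t(q,q)\big). \tag{8}$$

We apply this to $R=\tau/\tau_{a,h}$ on nonsingular links. The function $R$ multiplies along chains, because the determinants multiply and the base-rate factors telescope. It equals $1$ on unconfounded links.

For a link $\ell$, let $\ell^\circ$ be the unconfounded distribution with the same $p$ and $\mu$. Its support contains that of $\ell$, so it is a link. Its effect base rate is $q^\circ=p\mu$.

Any $b=b_t(q,q')$ has the same support as $b^\circ$. For small $s>0$ we can thus write $b=sb^\circ+(1-s)b'$, where $b'$ is a link with the same cause base rate and mechanism. Applied to this mixture, (8) has right-hand side $1$. Hence $R(b)>0$, and we may define

$$W(q,q')=\frac{R(b_{1/2}(q,q'))}{R(b_{1/2}(q',q))},\qquad\text{so that}\quad W(q,q')\,W(q',q)=1.$$

Apply (8) with $t=\frac12$ to the pairs $(\ell,\ell^\circ)$ and $(\ell^\circ,\ell)$, and divide. For every nonsingular link we obtain

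$$R(\ell)=W(q,q^\circ). \tag{9}$$

Since $z\sigma=z$, every vector in the image of $\rho_{(1,1)}(z)$ is invariant under permutations and has sum zero. So $\rho_{(1,1)}(z)=0$. As $\rho$ is open, there are $x_+,x_-\in S$ with $\rho_{(1,1)}(x_\pm)=\pm\varepsilon I$ for some small $\varepsilon>0$.

Put $m=(q+q^\circ)/2$. After scaling $x_\pm$ and $\varepsilon$ by a common small factor, both triples $(m,x_\pm,m)$ are links. Their mechanisms $\nu_\pm$ send each distribution $v$ to $m\pm\varepsilon(v-m)$. In particular,

$$q\nu_-=q^\circ\nu_+,\qquad q^\circ\nu_-=q\nu_+.$$

Appending an independent response function with distribution $\nu_\pm$ to $\ell$ does not change $R$. Applying (9) to the two total links gives

$$R(\ell)=W(q\nu_+,q^\circ\nu_+)\qquad\text{and}\qquad R(\ell)=W(q^\circ\nu_+,q\nu_+).$$

Thus $R(\ell)^2=1$, and $\tau=\tau_{a,h}$ on all nonsingular links.

**Step 8: Conclusion.**

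*(a)* In both settings, $|\eta|=\psi(\tau_{a,h})$ on nonsingular links. The pair is admissible because $\tau\le1$.

In any such representation, $\tau_{a,h}(\ell)$ is the unique $t$ with $|\eta(\ell)|=|\eta(c_t)|$. So the ranking determines $\tau_{a,h}$. The links $(p,t\mathbf 1,u)$ then determine $h(p)/h(u)$. The links $(u,x,u)$ determine $a$, since the $D_\lambda$ can be varied independently near any point of $S^\circ$.

*(b)* The total link of a chain is nonsingular exactly when both links are, and then $\tau_{a,h}$ multiplies. This gives Axiom I. Axioms II and III follow from admissibility and $\tau_{a,h}(c_t)=t$. Axiom IV holds because nonsingular mechanisms are dense.

The powers of $\rho_\lambda(\mu)$ stay in the convex hull of the finite set $\rho_\lambda(T)$, so $D_\lambda\le1$. Applying this to $\mu$ conditioned on the permutations gives $D_\lambda\le D_{(n)}$ for $\lambda\vdash n$. By (1),

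$$\prod_\lambda D_\lambda^{a_\lambda}\le D_{(n)}^{\sum_{\lambda\vdash n}a_\lambda}\le1.$$

So every weighting is admissible with constant $h$.

*(c)* The transition matrix of $(u,x,u)$ fixes $u$ and acts on sum-zero vectors as $\rho_{(1,1)}(x)$. It is thus determined by $\rho_{(1,1)}(x)$. Under Formality, $\chi(x)$ therefore depends only on $\rho_{(1,1)}(x)$. Varying the other components in (7) shows that their weights vanish.

In the wide setting, fix $p$ and a small vector $v$ with sum zero. Let $F$ be the identity with probability $\frac12$, and otherwise a constant drawn from $p$. Let $C$ have distribution $p+v$ in the first case and $p-v$ in the second. The cause base rate and the mechanism do not depend on $v$, whereas $q=p+v/2$. Formality gives $h(p+v/2)=h(p)$. So $h$ is locally constant, and hence constant. ∎

### Proof of Theorem 2 (Propositional Variables)

For $n=2$, the algebra $B$ has basis $\mathbf 1,N$, where $N$ is negation and $N^2=\mathbf 1$. We have $D_{(2)}=\xi$ and $D_{(1,1)}=|\Delta|$. A link is nonsingular exactly when $\Delta\ne0$. The weightings are $a_{(1,1)}=\alpha\ge0$ and $a_{(2)}=1-\alpha$.

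For an admissible pair, the measure (2) is coherent, by Theorem 1(b) and because $\Delta$ multiplies along chains. It clearly satisfies Inference to the Only Explanation. In view of Theorem 1(a), two things remain: to derive $\operatorname{sgn}\eta=\operatorname{sgn}\Delta$, and to identify the admissible $h$.

**Signs.** Nonsingular links are not null, by Theorem 1(a). Each link $(p,t\mathbf 1,p)$ is a square, so it has positive strength.

For $q\le p$, the link $(p,(q/p)\mathbf 1,q)$ uses only the identity and the constant $0$. It is positive by Inference to the Only Explanation. Hence all links $(p,t\mathbf 1,q)$ with $q\le p$ are positive. Those with $q>p$ are positive too, since $(q,s\mathbf 1,p)(p,t\mathbf 1,q)=(q,st\mathbf 1,q)$.

Composing with these links on both sides shows that the sign of $\eta(p,tx,q)$ depends only on $x$. Denote it by $\epsilon(x)$. The function $\epsilon$ is multiplicative on $P$, and $\epsilon(N)=-1$ by Inference to the Only Explanation. Let $x=\pi_+\mathbf 1+\pi_-N$.

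- If $\Delta>0$, then $x$ is the square of $\frac12(\sqrt\xi+\sqrt\Delta)\mathbf 1+\frac12(\sqrt\xi-\sqrt\Delta)N\in S$. So $\epsilon(x)=1$.
- If $\Delta<0$, then $\epsilon(xN)=1$ by the first case. So $\epsilon(x)=-1$.
- If $\Delta=0$, then $x=xN$. So $\epsilon(x)=0$.

This settles the unconfounded links. In the wide setting, each $b_t(q,q')$ is nonsingular and uses only the identity and the constant $0$, so it is positive. Apply (8) with $\Theta=\operatorname{sgn}\eta$ and $t=\frac12$. It shows that $\ell$ and $\ell^\circ$ both have the sign of their midpoint. Hence $\operatorname{sgn}\eta=\operatorname{sgn}\Delta$ on all links.

**Admissibility in the narrow setting.** Every nonsingular link factors as

$$(p,x,q)=(p,x/\xi,p')\,(p',\xi\mathbf 1,q),$$

where $p'$ is the image of $p$ under the mechanism $x/\xi$. So it is necessary and sufficient to check $\tau_{a,h}\le1$ on links of these two kinds.

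Links of the first kind have $\xi=1$ and $2q-1=\Delta(2p-1)$. The requirement is $h(q)\ge|\Delta|^\alpha h(p)$. For $\Delta=-1$, it says that $h$ is symmetric. Given symmetry, the remaining cases say that $h(p)/(2p-1)^\alpha$ is nonincreasing on $(\frac12,1)$.

The link $(p,t\mathbf 1,q)$ exists exactly when $t\le\min\{q/p,(1-q)/(1-p)\}$. For the second kind, the requirement is therefore

$$\frac{h(q)}{h(p)}\ge\min\left\{\frac qp,\frac{1-q}{1-p}\right\}.$$

For $q<p$, this says that $h(p)/p$ is nonincreasing. The case $q>p$ follows from it by symmetry.

**Admissibility in the wide setting.** Put $\kappa=\min(1,2\alpha)$. Suppose the pair is admissible. Then $h$ is symmetric, as before.

Let $\delta=|p-q|<\frac12$. We can pass from base rate $p$ to base rate $q$ by changing the value of $C$ on an event of probability $\delta$ and copying it otherwise. On that event, $F$ may be taken to be a constant map or to be $N$. The first choice gives $\Delta=\xi=1-\delta$. The second gives $\Delta=1-2\delta$ and $\xi=1$. Therefore

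$$\log h(p)-\log h(q)\le\min\{-\log(1-\delta),\,-\alpha\log(1-2\delta)\}=\kappa\delta+O(\delta^2).$$

Subdividing an arbitrary interval into small steps yields the Lipschitz condition.

Conversely, suppose $h$ is symmetric and $\log h$ is $\kappa$-Lipschitz. For a link with $\Delta>0$,

$$|p-q|\le\Pr(E\ne C)\le1-\pi_+=(1-\xi)+\pi_-.$$

Hence

$$\Delta^\alpha\xi^{1-\alpha}=\xi\left(1-\frac{2\pi_-}{\xi}\right)^{\alpha}\le e^{-(1-\xi)-2\alpha\pi_-}\le e^{-\kappa|p-q|}\le\frac{h(q)}{h(p)}.$$

If $\Delta<0$, negate $E$. This exchanges $\pi_+$ and $\pi_-$ and leaves $h(q)$ unchanged. ∎

### Proof of Theorem 3 (The Difference Measure)

By Theorem 2 and Theorem 1(c), $\eta$ has the form (2) with $\alpha=1$. In the wide setting, $h$ is constant by Theorem 1(c).

Suppose instead that $\eta$ does not depend on $p$. Fix $m\in(0,1)$. Consider the mechanism that copies with probability $\frac12$ and otherwise outputs a constant that is true with probability $m$. Without confounding, it sends base rate $p$ to $(p+m)/2$. Comparing an arbitrary $p$ with $p=m$ gives $h(p)=h((p+m)/2)$. Exchanging the roles of $p$ and $m$ gives $h(p)=h(m)$.

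In both cases $\eta=\operatorname{sgn}(\Delta)\,\psi(|\Delta|)$, with value $0$ at $\Delta=0$. This is strictly increasing in $\Delta$. Under Multiplicativity, $\psi$ is multiplicative and strictly increasing on $(0,1]$, so $\psi(t)=t^r$ for some $r>0$. ∎

**Sprenger's conditions imply coherence.** Let $n=2$, and let $\eta$ be a continuous function of $K$ alone, with range $[-1,1]$, that satisfies Multiplicativity. Axiom I is immediate.

Since $\eta$ is not identically zero, $\eta(I)=1$. This gives Axiom II.

Let $Q$ be the matrix with all entries $\frac12$. Then $KQ=Q$ for all $K$. Since $\eta$ is not identically $1$, it follows that $\eta(Q)=0$. Continuity gives Axiom III.

Continuity at $I$ gives $\eta(c_t)\ne0$ for $t$ near $1$, and hence for all $t$. If $\Delta\ne0$, then $K'=tK^{-1}+(1-t)Q$ is a positive stochastic matrix for small $t$, and $KK'$ is the transition matrix of $c_t$. So $\eta(K)\ne0$, which gives Axiom IV. ∎
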